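# SHARP EXPONENTIAL INEQUALITIES FOR SELF-NORMALIZED PROCESSES IN ONE AND SEVERAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

AMS 2000 Subject classification: Primary: 60E15, 60G42, 60G44; Secondary: 62F03, 60G40

Keywords: self-normalization, canonical assumption, method of mixtures, vector martingales, hypothesis testing

**Abstract**

Let $(A,B)$, with $B>0$, satisfy the *canonical assumption* $E[\exp(\lambda A-\lambda^2B^2/2)]\le1$ for $\lambda\in\mathbb R$. If $p\ge1$ and $E[|A|^p]<\infty$, we show that

$$P\left(\frac{|A|}{\sqrt{B^2+(E[|A|^p])^{2/p}}}\ge x\right)\le\frac{x^3}{p\sqrt{2\pi}}\,e^{-x^2/2},\qquad x\ge3 .$$

For fixed $p$ and $x\to\infty$, the right side is asymptotic to the largest possible value of the left side, which we expand to three terms. For a vector $A\in\mathbb R^d$ and a matrix $V$ satisfying the multivariate canonical assumption, with $E[V]$ finite and invertible, we prove

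$$P\left(A'(V+E[V])^{-1}A\ge x^2\right)\le3\left(xe^{-x^2/2}\right)^{2/(d+1)},\qquad x\ge1 .$$

Continuous martingales attain this bound up to an absolute constant for all $d$ and all $x\ge1$. For fixed $d$ we also find the asymptotically exact constant over all such pairs $(A,V)$. The results are applied to martingale difference sequences and to hypothesis testing.

## 1 Introduction

A statistic is self-normalized when it is divided by a measure of spread computed from the same data. Student's $t$ is the familiar scalar case, and Hotelling's $T^2$ is its vector counterpart. A large numerator tends to come with a large denominator, so such ratios can have Gaussian tails under very weak conditions. The subject is surveyed by de la Peña, Lai and Shao (2009). For dependent data, much of it rests on one condition on a pair $(A,B)$ with $B>0$:

$$\textit{Canonical Assumption:}\quad E\left[\exp\left(\lambda A-\frac{\lambda^2}{2}B^2\right)\right]\le1,\quad\lambda\in\mathbb R.\tag{1.1}$$

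It holds, for instance, when $A$ is a stopped continuous local martingale started at zero and $B^2$ is its quadratic variation.

Write $\|A\|_p=(E[|A|^p])^{1/p}$. Using a Gaussian mixture over $\lambda$, de la Peña, Klass and Lai (2004) obtain

$$P\left(\frac{|A|}{\sqrt{B^2+(E[B])^2}}\ge x\right)\le\sqrt2\,e^{-x^2/4},\qquad x>0.\tag{1.2}$$

De la Peña and Pang (2009) use a moment of $A$ instead. Their Theorem 2.1, in the form reached in its proof before $x$ is rescaled, states that for $p\ge1$,

$$P\left(\frac{|A|}{\sqrt{B^2+\|A\|_p^2}}\ge x\right)\le\left(x^{-1}e^{-x^2/2}\right)^{p/(p+1)},\qquad x>0.\tag{1.3}$$

Bercu and Touati (2019) improve the choice of $B$ for martingales and keep the right side of (1.3). When $B$ is confined to an interval $[b,bs]$, a bound of order $x(1+\log s)e^{-x^2/2}$ is known; see Theorem 2.2 of de la Peña, Klass and Lai (2007). Bounds of that kind, with a truncation of $B$, already give access to the exponent $x^2/2$ in one dimension. They do not identify the worst-case probability.

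Our first result, Theorem 2.1, does so asymptotically. It gives an inequality that implies (1.3) for every $x$. It also shows that the supremum of the left side of (1.3) is asymptotic to $x^3e^{-x^2/2}/(p\sqrt{2\pi})$, and gives the next two terms.

In several dimensions even the exponent changes. Let $A$ be a random vector in $\mathbb R^d$ and $V$ a random symmetric nonnegative definite matrix such that

$$E\left[\exp\left(\lambda'A-\tfrac12\lambda'V\lambda\right)\right]\le1,\quad\lambda\in\mathbb R^d.\tag{1.4}$$

For a nonrandom positive definite $\Sigma$, the Gaussian mixture gives

$$E\left[\det(I+\Sigma^{-1}V)^{-1/2}\exp\left(\tfrac12A'(V+\Sigma)^{-1}A\right)\right]\le1;\tag{1.5}$$

see Chapter 14 of de la Peña, Lai and Shao (2009) and Abbasi-Yadkori, Pál and Szepesvári (2011). The resulting deviation bounds contain a random log-determinant, as do recent refinements such as Janz (2026). Lattimore (2023) and Chen, Qian, Rakhlin and Zhivotovskiy (2026) show that some such penalty is unavoidable for general vector martingales. With $\Sigma=E[V]$, one can remove the determinant from (1.5) by Jensen's inequality, which gives $P(A'(V+E[V])^{-1}A\ge x^2)\le2e^{-x^2/(d+2)}$.

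We show that the correct exponent is $x^2/(d+1)$. Theorem 2.2 gives the exponent, the polynomial factor and the exact asymptotic constant in every dimension, under a moment condition of any positive order on $V$. For $d=1$ it yields the asymptotically sharp form of (1.2). Theorem 3.2 shows that, for $\Sigma=E[V]$, our nonasymptotic bound is attained by continuous martingales up to a factor depending on neither $d$ nor $x\ge1$.

The upper bounds use the method of mixtures of Robbins and Siegmund (1970), with weights behaving like $1/|\lambda|$. In one dimension the resulting test function in §2.2 is related to the one used by Graversen and Peskir (2000). Our estimates for square-root boundaries follow the likelihood ratio method of sequential analysis; see Siegmund (1985).

The two main inequalities are stated and proved in §2. Martingales are treated in §3, and critical values for tests in §4.

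## 2 Exponential Inequalities

Throughout, $Z$ is a standard normal variable with density $\varphi$, and $E[X;G]=E[X\mathbf 1_G]$. For $x>0$ put

$$Y=|x+Z|,\qquad k(v)=\cosh(xv)\,e^{-v^2/2},\qquad f(x)=xe^{-x^2/2}.$$

We often use the fact that $2\varphi(x)k(v)=\varphi(v-x)+\varphi(v+x)$, $v>0$, is the density of $Y$.

### 2.1 Random Variables

Let $\Pi_p(x)$ be the supremum of the left side of (1.3) over all pairs with $B>0$ and $\|A\|_p<\infty$ that satisfy (1.1).

**Theorem 2.1.** *(i) Let $(A,B)$ satisfy (1.1), with $B>0$ and $\|A\|_p<\infty$ for some $p\ge1$. Let $x>0$, and let $\delta$ be the left side of (1.3). If $\delta>0$, then*

$$\delta\le e^{-x^2/2}\left(\sqrt{\frac2\pi}\,E[Y]+\frac{1}{t\,x\,\delta^{1/p}}\right)\log(1+t)\quad\text{for every }t>0.\tag{2.1}$$

*In particular,*

$$P\left(\frac{|A|}{\sqrt{B^2+\|A\|_p^2}}\ge x\right)\le\frac{x^3}{p\sqrt{2\pi}}\,e^{-x^2/2},\qquad x\ge3.\tag{2.2}$$

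*(ii) For every fixed $p>0$, as $x\to\infty$,*

$$\Pi_p(x)=x\varphi(x)\left[\frac{x^2}{p}-\left(4+\frac2p\right)\log x+\frac1p\log\frac{\pi p^2}{2e}+\log2-\gamma+o(1)\right],\tag{2.3}$$

*where $\gamma$ is Euler's constant.*

**Remark 2.1.** Letting $t\to0$ in (2.1) gives $\delta^{1+1/p}\le x^{-1}e^{-x^2/2}$, which is (1.3). Thus (2.1) is never weaker than (1.3). The closed form (2.2) is meant for the tail. When $p=2$, it is below (1.3) from about $x=5.2$ on, and at $x=8$ it is about a hundred times smaller.

**Remark 2.2.** By (2.3), the exponent, the power $x^3$ and the constant $1/(p\sqrt{2\pi})$ in (2.2) are all optimal. The lower bound comes from stopped Brownian motion, so it is valid within the class of continuous local martingales. For square integrable martingales and $p=2$ the tail is smaller; see §3.

*Proof.* If $\|A\|_p=0$ the probability is zero. Otherwise we rescale $(A,B)$ so that $\|A\|_p=1$. Put $G=\{|A|\ge x\sqrt{B^2+1}\}$, $\delta=P(G)$ and $U=|A|/x$. On $G$ we have $B^2\le U^2-1$, and hence

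$$\delta\le E[U^p;G]\le x^{-p}.\tag{2.4}$$

Averaging (1.1) at $\lambda$ and $-\lambda$ and restricting to $G$ gives

$$E[k(\lambda U);G]\le e^{-\lambda^2/2},\qquad\lambda>0.\tag{2.5}$$

*Proof of (i).* We integrate (2.5) against $d\lambda/(\lambda+\varepsilon)$, where $\varepsilon=\sqrt{\pi/2}/t$. By Jensen's inequality,

$$\int_0^\infty\frac{k(\lambda U)}{\lambda+\varepsilon}\,d\lambda=\int_0^\infty\frac{k(v)}{v+\varepsilon U}\,dv\ge\frac1{2\varphi(x)(E[Y]+\varepsilon U)}.$$

Since $p\ge1$, (2.4) gives $E[U\mid G]\le1/(x\delta^{1/p})$. A second use of Jensen's inequality then yields

$$\frac{\delta}{2\varphi(x)\left(E[Y]+\varepsilon/(x\delta^{1/p})\right)}\le\int_0^\infty\frac{e^{-\lambda^2/2}}{\lambda+\varepsilon}\,d\lambda\le\int_0^{\sqrt{\pi/2}}\frac{d\lambda}{\lambda+\varepsilon}=\log(1+t).$$

The second inequality holds because $e^{-\lambda^2/2}$ is at most $1$ and has integral $\sqrt{\pi/2}$, while $1/(\lambda+\varepsilon)$ decreases. This proves (2.1).

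Now let $x\ge3$ and $\delta>0$, and take $t=\delta^{-1/p}-1$. By (2.4), $\delta^{-1/p}/t\le x/(x-1)$. Also $E[Y]\le x+2\varphi(x)$, and $2\varphi(x)+\sqrt{\pi/2}/(x-1)\le2/x$. So (2.1) gives

$$\delta\le\frac{2\varphi(x)}p\left(x+\frac2x\right)\log\frac1\delta.\tag{2.6}$$

Put $p_0=x^3/(e\sqrt{2\pi})>1$. The right side of (2.2) equals $(p_0/p)e^{1-x^2/2}$.

Suppose that $p\le p_0$ and that (2.2) fails. Then $\log(1/\delta)<x^2/2-1$, and (2.6) gives $\delta\le\varphi(x)(x^3-4/x)/p$, a contradiction.

Suppose that $p>p_0$. Since $px^{-p}$ decreases in $p\ge1$, (2.4) gives $\delta\le(p_0/p)x^{-p_0}$. It remains to check that $p_0\log x\ge x^2/2-1$. This holds because $p_0\log x\ge0.48x^2$ for $3\le x\le4$, and $p_0\log x\ge x^2/2$ for $x\ge4$.

*Proof of (ii).* Let $x$ be large, put $a=x-\sqrt x$, and define

$$h_r=\int_a^\infty\frac{k(v)}{v^{r+1}}\,dv=\frac{E[Y^{-r-1};Y\ge a]}{2\varphi(x)},\qquad r\in\{0,p\}.$$

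We expand $(x+Z)^{-r-1}$ on $\{|Z|\le\sqrt x\}$, whose complement has probability at most $2e^{-x/2}$. This gives

$$h_0=\frac{1+x^{-2}+O(x^{-3})}{2x\varphi(x)},\qquad h_p\sim\frac1{2x^{p+1}\varphi(x)}.$$

Set $\varepsilon=(2x^{2p+1}\varphi(x)/p)^{1/p}$, so that $\varepsilon\to0$ and $(\varepsilon/x)^ph_p\to1/p$. By the usual expansion of the exponential integral,

$$\ell:=\int_\varepsilon^\infty e^{-\lambda^2/2}\frac{d\lambda}\lambda=\log\frac1\varepsilon+\frac{\log2-\gamma}2+o(1).$$

Here

$$2\log\frac1\varepsilon=\frac{x^2}p-\left(4+\frac2p\right)\log x+\frac1p\log\frac{\pi p^2}2.$$

Consequently (2.3) follows once we show

$$h_0\,\Pi_p(x)=\ell+o(1).\tag{2.7}$$

For the upper bound, integrate (2.5) against $(1-(\varepsilon/\lambda)^p)^+\,d\lambda/\lambda$. On the left,

$$\int_0^\infty k(v)\left(1-(\varepsilon U/v)^p\right)^+\frac{dv}v\ge h_0-(\varepsilon U)^ph_p.$$

On the right we obtain

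$$\ell-\int_1^\infty s^{-p-1}e^{-\varepsilon^2s^2/2}\,ds=\ell-\frac1p+o(1).$$

By (2.4), $h_0\delta\le\ell+o(1)$, uniformly over all pairs.

For the lower bound, fix $\kappa\in(0,1)$ and put $L=\kappa x/\varepsilon$ and $T=L^2-1$. For a standard Brownian motion $W$, let

$$\tau=\inf\{s:|W_s|=x\sqrt{1+s}\},\qquad U=\sqrt{1+\tau},\qquad H=\{\tau\le T\}.$$

Let $\sigma=\tau$ on $H$. Off $H$, let $\sigma$ be the first zero of $W$ after $T$. Then $\sigma$ is a finite positive stopping time, and $(A,B)=(W_\sigma,\sqrt\sigma)$ satisfies (1.1) by Fatou's lemma.

Let $P_\lambda$ be the law of Brownian motion with drift $\lambda$. The Cameron–Martin formula and symmetry give

$$E[k(\lambda U);H]=e^{-\lambda^2/2}P_\lambda(H).\tag{2.8}$$

First integrate (2.8) against $\lambda^{-p-1}d\lambda$ over $\lambda\ge a/L$. Since $U\le L$ on $H$, we get $h_pE[U^p;H]\le(L/a)^p/p$. Therefore

$$E[|A|^p]=x^pE[U^p;H]\le\kappa^p+o(1).$$

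So $\|A\|_p\le1$ for large $x$, and then $\Pi_p(x)\ge P(H)$.

Next integrate (2.8) against $d\lambda/\lambda$ over $\lambda\ge\varepsilon_1=(x+\sqrt x)/L$. Note that $\varepsilon_1/\varepsilon\to1/\kappa$. For these $\lambda$ and large $x$,

$$P_\lambda(H)\ge P(\sqrt T Z+\lambda T\ge xL)\ge P(Z\ge-\sqrt x/2)\ge1-e^{-x/8}.$$

Since $U\ge1$, it follows that

$$P(H)\int_{\varepsilon_1}^\infty k(v)\frac{dv}v\ge(1-e^{-x/8})(\ell+\log\kappa+o(1)).$$

On $[0,a]$ we have $k(v)\le e^{x^2/2-x/2}$, so the integral on the left is $h_0(1+O(x^3e^{-x/2}))$. As $\ell=O(x^2)$, we obtain $h_0P(H)\ge\ell+\log\kappa+o(1)$. Letting $\kappa\uparrow1$ proves (2.7). $\square$

### 2.2 Random Vectors

Let $n=d-1$ and $p>0$. We regularize $V$ by a nonrandom positive definite matrix $\Sigma$ such that

$$E\left[\left(d^{-1}\operatorname{tr}(\Sigma^{-1}V)\right)^{p/2}\right]\le1.\tag{2.9}$$

The main examples are $\Sigma=E[V]$ when $p=2$, and $\Sigma=\|B\|_p^2$ when $d=1$ and $V=B^2$. Let $\Theta_{d,p}(x)$ be the supremum of $P(A'(V+\Sigma)^{-1}A\ge x^2)$ under (1.4) and (2.9).

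For a standard normal vector $Z_d$ in $\mathbb R^d$, define

$$\psi_d(s)=E\left[\frac{1-e^{-s|Z_d|^2/2}}{|Z_d|}\right]=\begin{cases}\dfrac{\log(1+s)}{\sqrt{2\pi}},&d=1,\\[2mm]\dfrac{\Gamma(n/2)}{\sqrt2\,\Gamma(d/2)}\left(1-(1+s)^{-n/2}\right),&d\ge2.\end{cases}$$

Then define

$$K_{d,p}=\left[\left(\frac dn\right)^{n/2}\sup_S\ E[\psi_d(S)]\left(1-E[S^{p/2}]\right)^{n/p}\right]^{p/(p+n)},\tag{2.10}$$

where $S$ ranges over nonnegative random variables with $E[S^{p/2}]\le1$. When $n=0$, factors with exponent $n/2$ or $n/p$ are read as $1$.

**Theorem 2.2.** *Let $d\ge1$.*

*(i) If (1.4) and (2.9) hold with $p\ge2$, then*

$$P\left(A'(V+\Sigma)^{-1}A\ge x^2\right)\le\left(3^{(d+1)/2}\,xe^{-x^2/2}\right)^{p/(p+d-1)},\qquad x\ge1.\tag{2.11}$$

*In particular, if (1.4) holds and $E[V]$ is finite and invertible, then*

$$P\left(A'(V+E[V])^{-1}A\ge x^2\right)\le3\left(xe^{-x^2/2}\right)^{2/(d+1)},\qquad x\ge1.\tag{2.12}$$

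*(ii) For fixed $d$ and fixed $p>0$, we have $0<K_{d,p}<\infty$ and*

$$\Theta_{d,p}(x)\sim K_{d,p}\left(xe^{-x^2/2}\right)^{p/(p+d-1)}\qquad\text{as }x\to\infty.\tag{2.13}$$

**Remark 2.3.** The function $\psi_d$ is increasing and concave. For $p\ge2$ it is therefore enough to take $S$ constant in (2.10). For example,

$$K_{1,2}=\frac{\log2}{\sqrt{2\pi}},\qquad K_{3,2}=\left[\tfrac32\sqrt{2/\pi}\,(3-2\sqrt2)\right]^{1/2}\approx0.453.$$

The pairs that prove the lower bound are rotation invariant and have $V$ positive definite. So (2.13) remains valid if $\Sigma$ is required to be one of the two main examples. In particular, the worst case in (1.2) is asymptotic to $c\,x\varphi(x)$, where $c=\max_{b>0}b^{-1}\log(1+b^2)\approx0.805$.

**Remark 2.4.** For $d\ge2$, one cannot replace $E[V]$ by $E[AA']$ in (2.12), so the literal vector analogue of (1.3) is false. To see this, let $\theta$ be uniform on the unit sphere, and put

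$$\omega(y)=E\left[e^{-y(1-\theta_1^2)/2}\right].$$

This tends to $0$ as $y\to\infty$. Fix $x\ge1$. With probability $\delta=1/(4x^2)$ take $(A,V)=(\sqrt2x\theta,\ I+w(I-\theta\theta'))$, and otherwise take $(A,V)=(0,I)$. For $|\lambda|=\rho$, the left side of (1.4) is at most

$$e^{-\rho^2/2}\left[1-\delta+\delta\cosh(\sqrt2x\rho)\,\omega(w\rho^2)\right].$$

This is at most $1$ on some interval $[0,\rho_0]$ that does not depend on $w$. It is at most $1$ for $\rho\ge\rho_0$ once $w$ is large. Yet $E[AA']=I/(2d)$, so $A'(V+E[AA'])^{-1}A\ge x^2$ with probability $1/(4x^2)$.

*Proof.* Passing to $(\Sigma^{-1/2}A,\Sigma^{-1/2}V\Sigma^{-1/2})$, we may assume that $\Sigma=I$. Put

$$Q=I+V,\qquad R^2=A'Q^{-1}A,\qquad S=\frac{\operatorname{tr}V}d,\qquad\Psi(r)=\frac{e^{r^2/2}-1}{\sqrt{r^2+d+2}}.$$

Let $D=1+dS/n$ if $d\ge2$, and $D=1$ if $d=1$.

*Step 1. A mixture inequality.* We claim that

$$E\left[\Psi(R)\,D^{-n/2}\right]\le E[\psi_d(S)].\tag{2.14}$$

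Averaging (1.4) at $\pm\lambda$ gives

$$E\left[(\cosh(\lambda'A)-1)\,e^{-\lambda'V\lambda/2}\right]\le E\left[1-e^{-\lambda'V\lambda/2}\right].$$

Divide by $|\lambda|$ and integrate against the law of $Z_d$. On the right, Jensen's inequality for the uniform direction $\lambda/|\lambda|$ gives the upper bound $E[\psi_d(S)]$.

On the left, fix $(A,V)$ with $R>0$ and put $a=Q^{-1/2}A$, so that $|a|=R$. The substitution $\lambda=Q^{-1/2}z$ shows that the $\lambda$-integral equals

$$\mathcal I=(\det Q)^{-1/2}\,E\left[(\cosh(a'Z_d)-1)\,(Z_d'Q^{-1}Z_d)^{-1/2}\right].$$

We have $E[\cosh(a'Z_d)-1]=e^{R^2/2}-1$ and

$$E[(\cosh(a'Z_d)-1)Z_dZ_d']=(e^{R^2/2}-1)I+e^{R^2/2}aa'.$$

Jensen's inequality for the convex function $s^{-1/2}$ therefore gives

$$\mathcal I\ge(e^{R^2/2}-1)\left[\det Q\left(\operatorname{tr}Q^{-1}+\frac{a'Q^{-1}a}{1-e^{-R^2/2}}\right)\right]^{-1/2}.$$

Each eigenvalue of $(\det Q)Q^{-1}$ is a product of $n$ eigenvalues of $Q$. By the inequality of arithmetic and geometric means, it is at most $D^n$. Moreover $R^2/(1-e^{-R^2/2})\le R^2+2$. Hence $\mathcal I\ge\Psi(R)D^{-n/2}$, which proves (2.14).

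Let $G=\{R\ge x\}$ and $\delta=P(G)$. By Hölder's inequality,

$$\delta\le E[D^{-n/2};G]^{p/(p+n)}\,E[D^{p/2};G]^{n/(p+n)}.$$

Since $\Psi$ is increasing, (2.14) yields

$$\Psi(x)\,\delta^{1+n/p}\le E[\psi_d(S)]\ E[D^{p/2};G]^{n/p}.\tag{2.15}$$

*Step 2. Proof of (i).* For $p\ge2$ we have $E[\psi_d(S)]\le\psi_d(1)$, and $E[D^{p/2}]^{2/p}\le3$ by Minkowski's inequality. Also

$$\psi_d(1)^2\le E\left[(1-e^{-|Z_d|^2/2})|Z_d|^{-2}\right].$$

The right side is at most $1/2$, and it is at most $1/(d-2)$ if $d\ge3$. So $(d+5)\psi_d(1)^2\le9/2$ for every $d$.

If $x^2\ge3$, then $x^2+d+2\le x^2(d+5)/3$, and

$$\frac{\psi_d(1)}{\Psi(x)}\le\frac{\sqrt{3/2}}{1-e^{-3/2}}\,f(x)\le3f(x).$$

Now (2.15) gives (2.11). If $1\le x\le\sqrt3$, then $f(x)>1/3$ and (2.11) is trivial.

*Step 3. The upper bound in (ii).* Constants in this step depend only on $d$ and $p$. We have $\psi_d(s)^2\le C(1+s^{p/2})$. Hence $K_{d,p}<\infty$, and the right side of (2.15) is bounded. Thus $\delta\to0$ uniformly over all admissible pairs.

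Put $S_0=S\mathbf 1_{G^c}$. By the Cauchy–Schwarz inequality,

$$E[\psi_d(S)]\le E[\psi_d(S_0)]+C\sqrt\delta.$$

If $n\ge1$, then for each $\eta>0$ we have $D^{p/2}\le(1+\eta)(dS/n)^{p/2}+C_\eta$. It follows that, uniformly,

$$E[D^{p/2};G]\le(d/n)^{p/2}\left(1-E[S_0^{p/2}]\right)+o(1).$$

Since $\Psi(x)\sim1/f(x)$, (2.15) gives $\delta^{1+n/p}\le(K_{d,p}^{1+n/p}+o(1))f(x)$.

*Step 4. Nearly extremal pairs.* From now on $S$ denotes a competitor in (2.10). By continuity we may assume that $S>0$ and $\mu=E[S^{p/2}]<1$. Any such $S$ shows that $K_{d,p}>0$. Put

$$b(\rho)=1-E[e^{-S\rho^2/2}].$$

This function is continuous and increasing, and $b(\rho)\ge b(1)\rho^2$ for $\rho\le1$ by concavity in $\rho^2$. Moreover $E[b(|Z_d|)/|Z_d|]=E[\psi_d(S)]$.

Fix $\eta\in(0,1)$. Fix also a continuous function $g$, supported in some $[r_0,r_1]\subset(0,\infty)$, with

$$0\le g\le(1-\eta)b,\qquad J=E\left[g(|Z_d|)/|Z_d|\right]>0.$$

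We can make $J$ as close to $(1-\eta)E[\psi_d(S)]$ as we wish. For $n\ge1$, define $\delta$ and $w$ by

$$\delta=f(x)Jw^{n/2},\qquad\delta\,(nw/d)^{p/2}=(1-\eta)(1-\mu).$$

For $n=0$, put $w=1$ and $\delta=f(x)J$. In both cases,

$$\delta^{1+n/p}=f(x)\,J\,(d/n)^{n/2}\,[(1-\eta)(1-\mu)]^{n/p}.\tag{2.16}$$

As $x\to\infty$, $\delta$ decays faster than any power of $x$. If $n\ge1$, then $w$ grows faster than any power of $x$.

The density of $|Z_d|$ is $\chi(r)=s_d(2\pi)^{-d/2}r^ne^{-r^2/2}$, where $s_d$ is the area of the unit sphere and $s_1=2$. Let $r$ have density $g(r)\chi(r)/(Jr)$, and let $\theta$ be an independent uniform unit vector. With probability $1-\delta$, take $(A,V)=(0,SI)$. With probability $\delta$, take

$$A=\frac{x^2}r\,\theta,\qquad V=\left(\frac{x^2}{r^2}-1\right)I+w(I-\theta\theta').\tag{2.17}$$

In case (2.17), $V$ is positive definite for $x>r_1$, and $A'(V+I)^{-1}A=x^2$. Also $\operatorname{tr}V/d=nw/d+O(x^2)$. Therefore

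$$\limsup_{x\to\infty}E[(\operatorname{tr}V/d)^{p/2}]\le\mu+(1-\eta)(1-\mu)<1,$$

and (2.9) holds with $\Sigma=I$ for large $x$.

*Step 5. Verification of (1.4).* Let $\rho=|\lambda|$, and let $F$ be the contribution of case (2.17) to the expectation in (1.4). We must show that, for large $x$ and all $\lambda$,

$$F\le\delta+(1-\delta)b(\rho).\tag{2.18}$$

Constants may now depend on $d$, $p$, $S$, $\eta$ and $g$.

If $\rho\le x^{-2}$, the symmetry of $\theta$ gives

$$F\le\delta\cosh(x^2\rho/r_0)\le\delta+C\delta x^4\rho^2.$$

Since $\delta x^4\to0$, this implies (2.18).

Let $\rho\ge x^{-2}$, and let $\omega$ be as in Remark 2.4. By symmetry and $|\lambda'\theta|\le\rho$,

$$F\le\delta\,\omega(w\rho^2)\,e^{\rho^2/2}\,E[k(\rho x/r)].$$

For $n\ge1$,

$$\omega(y)=\frac2{s_d}\int_{\{z\in\mathbb R^n:\,|z|<1\}}\frac{e^{-y|z|^2/2}}{\sqrt{1-|z|^2}}\,dz\sim\frac2{s_d}\left(\frac{2\pi}y\right)^{n/2}\quad\text{as }y\to\infty,$$

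and $w\rho^2\to\infty$ uniformly in our range. For $n=0$ we have $\omega=1$, and the last expression is exact. Insert the density of $r$ and substitute $v=\rho x/r$. We obtain, uniformly in $\rho\ge x^{-2}$,

$$F\le(1+o(1))\Lambda(\rho),\qquad\Lambda(\rho)=\rho^{-d}e^{\rho^2/2}E[q(\rho x/Y)],\qquad q(r)=g(r)r^de^{-r^2/2}.$$

We consider three ranges of $\rho$.

* On $[r_0/2,2r_1]$ we have $\Lambda\to g$ uniformly, because $q$ is bounded and uniformly continuous and $Y/x\to1$ in probability. On this interval $b$ is bounded away from zero.
* If $x^{-2}\le\rho<r_0/2$, then $q(\rho x/Y)\ne0$ forces $Y<x/2$. Hence $\Lambda(\rho)\le Cx^{2d+4}e^{-x^2/8}\rho^2$, which is $o(b(\rho))$ uniformly.
* If $\rho>2r_1$, then $q(\rho x/Y)\ne0$ forces $|Z|\ge\rho x/(2r_1)$. Hence $\Lambda(\rho)\le C\exp(\rho^2/2-\rho^2x^2/(8r_1^2))$, which tends to zero uniformly.

Thus $\Lambda\le(1-\eta/2)b$ on $[x^{-2},\infty)$ for large $x$, and (2.18) follows.

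We conclude that $\Theta_{d,p}(x)\ge\delta$ for large $x$. Optimizing (2.16) over $g$, $\eta$ and $S$ proves (2.13). $\square$

## 3 Inequalities for Martingales

For a square integrable martingale difference sequence $\{X_i\}$ in $\mathbb R^d$, write

$$M_j=\sum_{i\le j}X_i,\qquad[M]_j=\sum_{i\le j}X_iX_i',\qquad\langle M\rangle_j=\sum_{i\le j}E[X_iX_i'\mid\mathscr F_{i-1}].$$

The next lemma is due to Delyon (2009). It is also the case $a=1/3$ of Lemma A.2 in Bercu and Touati (2019), applied to $\lambda'M$.

**Lemma 3.1.** *For each $\lambda\in\mathbb R^d$, the process $\exp\{\lambda'M_j-\lambda'([M]_j+2\langle M\rangle_j)\lambda/6\}$, $j\ge0$, is a supermartingale.*

**Theorem 3.1.** *Let $(A,V)$ be one of the following pairs.*

*(a) $A=M_T$ and $V=([M]_T+2\langle M\rangle_T)/3$, where $M$ is as above and $T$ is an almost surely finite stopping time with $E[\operatorname{tr}[M]_T]<\infty$.*

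*(b) $A=M_\infty$ and $V=\langle M\rangle_\infty$, where $M$ is a continuous $L^2$-bounded martingale in $\mathbb R^d$ with $M_0=0$.*

*If $E[AA']$ is invertible, then*

$$P\left(A'(V+E[AA'])^{-1}A\ge x^2\right)\le3\left(xe^{-x^2/2}\right)^{2/(d+1)},\qquad x\ge1.\tag{3.1}$$

*Proof.* In case (a), (1.4) follows from Lemma 3.1, optional stopping and Fatou's lemma. In case (b), it follows in the same way from the exponential local martingale of $\lambda'M$. In both cases $E[V]=E[AA']$, so (2.12) applies. $\square$

**Remark 3.1.** For $d=1$, (2.15) gives the more precise bound

$$P\left(\frac{|A|}{\sqrt{V+E[A^2]}}\ge x\right)\le\frac{\log2}{\sqrt{2\pi}}\,\frac{\sqrt{x^2+3}}{e^{x^2/2}-1},\qquad x>0.$$

For the same ratio in case (a), Theorem 2.3 of Bercu and Touati (2019) gives $x^{-2/3}e^{-x^2/3}$. The bound applies, for example, to the Doob martingale of the tour length in the stochastic Traveling Salesman Problem, treated in §5 of de la Peña and Pang (2009).

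The pairs (2.17) were not constructed from martingales. The next theorem shows that restricting to martingales cannot improve (3.1) by more than an absolute constant.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. For every $d\ge1$ and $x\ge1$ there is a pair as in Theorem 3.1(b), with $E[AA']$ invertible, such that*

$$P\left(A'(V+E[AA'])^{-1}A\ge x^2\right)\ge c\left(xe^{-x^2/2}\right)^{2/(d+1)}.$$

**Remark 3.2.** In Step 2 below, the martingale moves only in directions orthogonal to the current regularized least squares estimate. The idea of inflating the self-normalized norm by such adaptive steering comes from lower bounds for adaptive regression; compare Lattimore (2023) and Chen et al. (2026). Here the steering is used only on a rare event, and its cost in $E[V]$ is balanced against the probability of that event.

*Proof.* Recall that $n=d-1$ and that $f$ decreases on $[1,\infty)$. Define $y>4$ and $\beta$ by

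$$f(y)=f(4)f(x)^{2/(d+1)},\qquad\beta=c_1f(y),\qquad c_1=e^{-9/2}/32.$$

*Step 1. Reaching level $y$.* For a real Brownian motion $W$, let

$$\tau=\inf\{s:W_s=y\sqrt{1+s}\},\qquad\sigma=\inf\{s:W_s=s-1\}.$$

Put $H=\{\tau<\sigma\}$ and $u=\sqrt{1+\tau}$. We have $E[\sigma]=1$. On $H$ we have $yu>u^2-2$, and so $u<2y$.

Under drift $\lambda\in[2,3]$, the time $\tau$ is finite and $P_\lambda(\sigma=\infty)=1-e^{-2(\lambda-1)}\ge1/2$. Hence

$$\frac12\le P_\lambda(H)=e^{(\lambda^2+y^2)/2}E\left[e^{-(\lambda u-y)^2/2};H\right].$$

The integral $\int_2^3e^{-(\lambda u-y)^2/2}d\lambda$ is at most $\sqrt{2\pi}/u$ if $u\ge y/6$, and at most $e^{-y^2/8}$ otherwise. In both cases it is at most $16/y$. Integrating over $\lambda\in[2,3]$ gives $P(H)\ge\beta$.

Using an independent coin, choose $H_0\subset H$ with $P(H_0)=\beta$. Let $M_s=W_se_1$ up to time $\tau\wedge\sigma$. We stop there unless $H_0$ occurs and $d\ge2$.

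*Step 2. Moving orthogonally.* On $H_0$, restart the clock at $\tau$. Put

$$Q=I+\langle M\rangle,\qquad\xi=Q^{-1}M,\qquad\theta=\xi/|\xi|.$$

Initially $Q_0=\operatorname{diag}(u^2,1,\dots,1)$, $\xi_0=(y/u)e_1$ and $M_0'Q_0^{-1}M_0=y^2$. For a further time $L=1/\beta$, solve

$$dM=(I-\theta\theta')\,d\widetilde W,\qquad dQ=(I-\theta\theta')\,ds,$$

where $\widetilde W$ is an independent Brownian motion in $\mathbb R^d$. Then stop. The coefficients are bounded, and they are smooth while $M\ne0$. Since $\xi'dM=0$ and $(dQ)\xi=0$, Itô's formula gives

$$d\xi=Q^{-1}dM,\qquad d(M'Q^{-1}M)=\operatorname{tr}(Q^{-1}dQ)=d\log\det Q.\tag{3.2}$$

In particular $|M|^2\ge M'Q^{-1}M\ge y^2$, so the solution exists on all of $[0,L]$.

By (3.2), $\xi$ is a martingale with $\langle\xi\rangle_s=Q_0^{-1}-Q_s^{-1}\preceq Q_0^{-1}$. We apply Doob's inequality conditionally on the past at the restart. The first coordinate of $\xi$ ever falls below $y/(2u)$ with probability at most $4/y^2\le1/4$. The sum of squares of the other coordinates ever exceeds $4n$ with probability at most $1/4$. Since $y/(2u)>1/4$, with conditional probability at least $1/2$ we have

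$$\theta_1^2\ge\frac1{1+64n}\ge65^{-n}\quad\text{throughout }[0,L].\tag{3.3}$$

Write $Q_L=\Gamma-N$, where $\Gamma=Q_0+LI$ and $N=\int_0^L\theta\theta'\,ds$. The eigenvalues $\nu_i$ of $\Gamma^{-1/2}N\Gamma^{-1/2}$ lie in $[0,1]$, so $\prod_i(1-\nu_i)\ge1-\sum_i\nu_i$. Under (3.3), this gives

$$\det Q_L\ge\frac{\det\Gamma}L\int_0^L\theta'(I-L\Gamma^{-1})\theta\,ds\ge(u^2+L)(1+L)^n\,\frac{u^2}{u^2+L}\,65^{-n}.$$

As $\det Q_0=u^2$ and $65c_1<1$, we get $\det Q_L/\det Q_0\ge f(y)^{-n}$. By (3.2), with probability at least $\beta/2$,

$$M_\infty'(I+\langle M\rangle_\infty)^{-1}M_\infty\ge y^2-n\log f(y).\tag{3.4}$$

For $d=1$, the same conclusion holds by Step 1 alone.

*Step 3. Conclusion.* By the definition of $y$, the right side of (3.4) equals

$$x^2+\log\frac{y^2}{x^2f(4)^{d+1}}.$$

Since $f(x)\le e^{-x^2/4}$, we have $e^{-y^2/2}\le f(y)\le e^{-x^2/(2(d+1))}$. Hence $y^2\ge x^2/(d+1)\ge x^2f(4)^{d+1}$, and the right side of (3.4) is at least $x^2$.

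Finally,

$$E[\operatorname{tr}\langle M\rangle_\infty]\le E[\sigma]+\beta nL=d,$$

so $M$ is bounded in $L^2$. Multiply $M$ by an independent, uniformly distributed orthogonal matrix known at time zero. This leaves the left side of (3.4) unchanged, and it makes $E[M_\infty M_\infty']=vI$ with $0<v\le1$. Replacing $I$ by $vI$ can only increase the left side of (3.4). The theorem follows with $c=c_1f(4)/2$. $\square$

## 4 Applications to Hypothesis Testing

Suppose that we observe a pair $(A,B)$ satisfying (1.1). For given $p\ge1$ and $\mu>0$, we wish to test $\mathbf H_0:\|A\|_p\le\mu$. We reject when

$$|A|\ge x_\alpha\sqrt{B^2+\mu^2},$$

where $x_\alpha\ge3$ solves $x_\alpha^3\varphi(x_\alpha)=p\alpha$. Such a solution exists whenever $p\alpha\le27\varphi(3)$. By (2.2), the test has level $\alpha$. As $\alpha\to0$ with $p$ fixed,

$$x_\alpha^2=2\log\frac1\alpha+3\log\log\frac1\alpha+\log\frac4{\pi p^2}+o(1).$$

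The Brownian example in the proof of Theorem 2.1 shows that subtracting any fixed positive constant from $x_\alpha^2$ violates the level for small $\alpha$. By comparison, (1.3) leads to a squared critical value asymptotic to $2(1+1/p)\log(1/\alpha)$.

For a martingale pair as in Theorem 3.1 and a given positive definite $\Sigma$, consider $\mathbf H_0:E[AA']\preceq\Sigma$. Under $\mathbf H_0$, condition (2.9) holds with $p=2$. We reject when $A'(V+\Sigma)^{-1}A\ge x_\alpha^2$, where $x_\alpha\ge1$ solves $3f(x_\alpha)^{2/(d+1)}=\alpha$. By (2.11), this test has level $\alpha$. For fixed $d$ and $\alpha\to0$,

$$x_\alpha^2=(d+1)\log\frac1\alpha+\log\log\frac1\alpha+O(1).$$

The martingales constructed for Theorem 3.2 show that neither of the two displayed terms can be reduced.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* (2011), 24.

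[2] B. Bercu and T. Touati. New insights on concentration inequalities for self-normalized martingales. *Electron. Commun. Probab.* (2019), 24, no. 63, 1–12.

[3] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628 (2026).

[4] V.H. de la Peña, M.J. Klass and T.L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* (2004), 32, 1902–1933.

[5] V.H. de la Peña, M.J. Klass and T.L. Lai. Pseudo-maximization and self-normalized processes. *Probability Surveys* (2007), 4, 172–192.

[6] V.H. de la Peña, T.L. Lai and Q.M. Shao. *Self-Normalized Processes: Limit Theory and Statistical Applications.* Springer (2009).

[7] V.H. de la Peña and G. Pang. Exponential inequalities for self-normalized processes with applications. *Electron. Commun. Probab.* (2009), 14, 372–381.

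[8] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* (2009), 14, 752–779.

[9] S.E. Graversen and G. Peskir. Maximal inequalities for the Ornstein–Uhlenbeck process. *Proc. Amer. Math. Soc.* (2000), 128, 3035–3041.

[10] D. Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874 (2026).

[11] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *Proceedings of the Conference on Learning Theory* (2023).

[12] H. Robbins and D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* (1970), 41, 1410–1429.

[13] D. Siegmund. *Sequential Analysis: Tests and Confidence Intervals.* Springer (1985).
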